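\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\G}{\mathbf G}
\newcommand{\B}{\mathbf B}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\ikd}{\mathbf k}
\newcommand{\aikd}{\boldsymbol\kappa}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Pc}{\mathcal P}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\KL}{KL}

\title[Finite universality of tropical cones]{Tropical cones of diagrams other than chains are finitely universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Matveev and Portegies realized the asymptotic cone of the space of diagrams of probability spaces as a convex cone in a Banach space. For chains this Banach space is a finite-dimensional $\ell_1$. We show that for every other combinatorial type, already for pairs of random variables, the cone contains every finite metric space, and the Banach space every finite-dimensional normed space, with distortion arbitrarily close to one. Finite metric spaces with strict triangle inequalities embed isometrically. As an application we show that, for these types, the optimal pairwise couplings in a finite family of diagrams cannot in general be realized simultaneously, even after taking tensor powers and up to any constant factor.
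\end{abstract}
\maketitle

\section{Introduction}

The intrinsic entropy distance $\ikd$ measures how far the best coupling of two probability spaces is from an isomorphism \cite{KSS,Vid}. Matveev and Portegies extended it to commutative diagrams of probability spaces of a fixed combinatorial type $\G$ and introduced its stabilization $\aikd$ under tensor powers \cite{MP18}. In \cite{MP19a} they described the large-scale geometry of these distances by means of the \emph{tropical cone} $\Prob[\G]$, a closed convex cone in a Banach space that we denote by $\B[\G]$.

The space $\B[\G]$ is produced by an abstract construction, and it is natural to ask what kind of Banach space it is. Which norms occur on its subspaces, and which metrics occur on subsets of the cone? If $\G$ is a chain of length $k$, then $\B[\G]=\ell_1^k$, see \cite[Section 6]{MP19a}. For two-fans, the diagrams that describe pairs of random variables, it is noted in \cite{MP19b} that there are infinitely many independent linear functionals. We know of no earlier result on the geometry of the norm in this or any larger case.

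Since the distance is built from sums of conditional entropies, one might expect $\B[\G]$ to resemble an $L^1$-space in general. We show that chains are the only case in which it does. Suppose $\G$ is not a chain. Then for every finite metric space $(M,d)$ and every $\epsilon>0$ there are a scale $L>0$ and homogeneous $\G$-diagrams $\Xc_v$, $v\in M$, with
\[
 (1-\epsilon)L\,d(u,v)\le\aikd(\Xc_u,\Xc_v)\le\ikd(\Xc_u,\Xc_v)\le L\,d(u,v).
\]
Every finite-dimensional normed space embeds linearly into $\B[\G]$ with distortion at most $1+\epsilon$. This is what we mean by \emph{finite universality}. If all triangle inequalities between distinct points of $M$ are strict, then $M$ embeds into $\Prob[\G]$ isometrically.

The main difficulty lies in the lower bound, which has to be almost sharp and has to hold for all couplings of all tensor powers. We obtain it from a one-parameter family of additive functionals. They are support functions of a classical object, known in different coordinates as the Gray--Wyner region \cite{GW}, the region of tension \cite{PP} and the extension profile \cite{MR}. The closest earlier estimate is that of Matveev and Romashchenko \cite[Theorem 6.A]{MR}, who bound such functionals for a biregular graph in terms of its second eigenvalue. We need many values of the parameter at once and use the whole spectrum. Our main construction is a family of two-fans, made from spaces of polynomials, on which these functionals approximate any prescribed list of integer-valued Lipschitz functions on $M$.

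The upper bound cannot come from placing all the diagrams on one probability space. Indeed, distances between jointly distributed random variables satisfy a six-point inequality that fails in some metric spaces. We therefore give our two-fans a large group of symmetries and use a different symmetry to couple each pair. The discrepancy has a consequence of its own. If $\G$ is not a chain and $m$ is large, there is a family of at most $m$ diagrams such that every joint coupling of their $n$-th powers, for any $n$, loses a factor $c(\ln m)^\alpha$ on some pair. Here $c,\alpha>0$ are absolute constants.

Section~\ref{s:metric} deals with finite metric spaces in the abstract and encodes them by families of sets. In Section~\ref{s:diagrams} we recall the distances between diagrams and introduce the functionals. The polynomial two-fans are constructed and analyzed in Section~\ref{s:fans}. We prove universality in Section~\ref{s:universal} and treat simultaneous couplings in Section~\ref{s:joint}.

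\section{Finite metric spaces}\label{s:metric}

No probability spaces are needed in this section. Throughout, $(M,d)$ is a finite metric space with at least two points. The \emph{distortion} of an embedding is the product of its Lipschitz constant and that of its inverse.

\subsection{The transportation norm}
For $\mu\in\mathbb R^M$ with $\sum_v\mu_v=0$ put
\[
 \|\mu\|_d:=\max\Big\{\sum_v\mu_vf(v)\;:\;f\colon M\to\mathbb R\text{ is $1$-Lipschitz}\Big\}.
\]
By Kantorovich duality this is also the minimum of $\sum|a_{uv}|\,d(u,v)$ over all representations $\mu=\sum a_{uv}(\delta_u-\delta_v)$. In particular $\|\delta_u-\delta_v\|_d=d(u,v)$, and every $L$-Lipschitz map $g$ from $M$ to a normed space satisfies
\begin{equation}\label{e:extend}
 \Big\|\sum_v\mu_vg(v)\Big\|\le L\,\|\mu\|_d.
\end{equation}

The next lemma is a discrete form of an averaging argument of Godefroy and Kalton \cite{GK}.

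\begin{lemma}\label{l:cube}
Let $M=\{0,\dots,h+1\}^n$ carry the $\ell_\infty$-metric $d$. There are vectors $\mu^1,\dots,\mu^n\in\mathbb R^M$ with zero sum such that for all $a\in\mathbb R^n$
\[
 \|a\|_\infty\le\Big\|\sum_ia_i\mu^i\Big\|_d\le\Big(1+\frac{2n^2}{h}\Big)\|a\|_\infty.
\]
\end{lemma}

\begin{proof}
For $z\in\{-1,0,1\}^n$ let $\lambda^z$ be the uniform probability measure on $z+\{1,\dots,h\}^n$, and put $\mu^i:=\lambda^{e_i}-\lambda^0$. Testing against the coordinate functions gives the lower bound.

If $z$ and $z+e_i$ both lie in $\{-1,0,1\}^n$, then
\[
 \lambda^{z+e_i}-\lambda^z=\sum_v\lambda^z_v\,(\delta_{v+e_i}-\delta_v).
\]
This vector differs from $\mu^i$ by at most $\|\lambda^z-\lambda^0\|_1\le2n/h$ in the norm $\|\cdot\|_d$. Given $a\in\{-1,1\}^n$, we move from $0$ to $a$ one coordinate at a time and obtain
\[
 \Big\|\sum_ia_i\mu^i\Big\|_d\le\|\lambda^a-\lambda^0\|_d+\frac{2n^2}h\le1+\frac{2n^2}h.
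\]
The upper bound for general $a$ follows by convexity.
\end{proof}

\subsection{Distances between orbits}
We represent an integer-valued metric inside a quotient of a Hamming cube. The construction is the mod $2$ homology cover of a graph. Related devices appear in \cite{CFI} and \cite{KN}.

\begin{lemma}\label{l:orbits}
Suppose $d$ is integer-valued. There are a finite set $E$, a group $\Gamma$ of permutations of $E$, and subsets $S_v\subset E$ of equal cardinality such that
\begin{equation}\label{e:orbits}
 \min_{\gamma\in\Gamma}|\gamma S_u\setminus S_v|=d(u,v)\qquad\text{for all }u,v\in M.
\end{equation}
\end{lemma}

\begin{proof}
Let $K$ be the edge set of the complete graph on $M$, and write $d(e)$ for the distance between the ends of an edge $e$. Put
\[
 E:=\{(e,t,b)\;:\;e\in K,\ 1\le t\le d(e),\ b\in\F_2\}.
\]
For $z\in\F_2^K$ let $S(z)$ consist of the triples with $b=z_e$. These sets have equal cardinality, and $|S(z)\setminus S(z')|$ is the total length of the edges in the support of $z+z'$.

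Let $\Gamma\subset\F_2^K$ be the group of edge sets in which all vertices have even degree. It acts on $E$ by $\gamma(e,t,b)=(e,t,b+\gamma_e)$, so that $\gamma S(z)=S(z+\gamma)$. Fix $o\in M$. Let $z^o=0$, let $z^v$ be the indicator of the edge $\{o,v\}$ for $v\ne o$, and set $S_v:=S(z^v)$.

The case $u=v$ of \eqref{e:orbits} is trivial. For $u\ne v$ the vector $z^u+\gamma+z^v$ runs through all edge sets whose vertices of odd degree are exactly $u$ and $v$. Each of them contains a path from $u$ to $v$, and one of them is the single edge $\{u,v\}$.
\end{proof}

\subsection{Flags of families}
A \emph{flag} on a non-empty finite set $E$ is a nested sequence $\Ac_1\supset\dots\supset\Ac_m$ of non-empty families of subsets of $E$, where $m\ge1$. For $S\subset E$ and $\sigma>0$ we define $c_0(S):=0$ and
\[
 c_j(S):=\min_{R\in\Ac_j}|R\setminus S|,\qquad
 c^*(S,\sigma):=\max_{0\le j\le m}\big(\sigma j-c_j(S)\big).
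\]
Thus $c_j(S)$ is the number of elements one has to add to $S$ in order to cover a member of $\Ac_j$. Its Legendre transform $c^*$ can store many Lipschitz functions, one for each slope.

\begin{proposition}\label{p:flag}
Suppose $d$ is integer-valued with diameter $\beta$, and let $f_1,\dots,f_m\colon M\to\{0,\dots,\beta\}$ be $1$-Lipschitz. Then $E$, $\Gamma$ and $S_v$ in Lemma~\ref{l:orbits} can be chosen so that $E$ carries a flag of $m$ families, each $\Gamma$-invariant, with
\[
 c^*(S_v,2\beta j)=\beta j^2-f_j(v)\qquad\text{for all }v\in M,\ 1\le j\le m.
\]
\end{proposition}

\begin{proof}
Enlarge the set $E$ of Lemma~\ref{l:orbits} by new elements $1,\dots,\beta m^2+\beta$, all fixed by $\Gamma$. The functions $g_i(v):=\beta i^2+f_i(v)$ are $1$-Lipschitz in $v$ and non-decreasing in $i$. Define
\[
 \Ac_j:=\big\{\gamma S_u\cup\{1,\dots,g_i(u)\}\;:\;\gamma\in\Gamma,\ u\in M,\ j\le i\le m\big\}.
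\]
These families are nested and $\Gamma$-invariant. By \eqref{e:orbits},
\[
 c_j(S_v)=\min_{i\ge j}\,\min_u\big(d(u,v)+g_i(u)\big)=\min_{i\ge j}g_i(v)=g_j(v).
\]
With the convention $f_0=0$, we have for $0\le i\le m$
\[
 2\beta j\,i-c_i(S_v)=\beta j^2-\beta(i-j)^2-f_i(v).
\]
Since all the $f_i$ take values in $[0,\beta]$, the maximum is attained at $i=j$.
\end{proof}

\section{Diagrams and entropic quantities}\label{s:diagrams}

\subsection{Distances between diagrams}
We recall what we need from \cite{MP18,MP19a}. An \emph{indexing category} $\G$ is a finite poset, with relations written as arrows $i\to j$, in which any two objects have a least common ancestor. It is a \emph{chain} if any two objects are comparable. A \emph{$\G$-diagram} $\Xc$ is a commutative diagram of finite probability spaces $X_i$, $i\in\G$, and measure-preserving maps. We regard all the $X_i$ as random variables on the initial space of the diagram. The diagram is \emph{minimal} if the variable at the least common ancestor of any $i$ and $j$ is determined by $(X_i,X_j)$. It is \emph{homogeneous} if its automorphism group is transitive on each $X_i$.

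All random variables take finitely many values. We write $H$ for entropy and $I$ for mutual information, use natural logarithms, and denote joint variables by juxtaposition. The Rokhlin distance between jointly distributed variables is
\[
 \rho(A,B):=H(A|B)+H(B|A)=2H(AB)-H(A)-H(B).
\]
A \emph{coupling} of diagrams is a joint distribution of their initial spaces. The intrinsic and the asymptotic entropy distances are
\[
 \ikd(\Xc,\Xc')=\inf_{\text{couplings}}\ \sum_{i\in\G}\rho(X_i,X_i'),\qquad
 \aikd(\Xc,\Xc')=\lim_{n\to\infty}\frac1n\ikd(\Xc^n,\Xc'^{\,n}).
\]
Here powers are tensor powers, and $\aikd\le\ikd$. The first formula is the definition in \cite{MP19a} with the infimum restricted to minimal two-fans of diagrams, which does not change its value.

We identify the tropical cone $\Prob[\G]$ with its image in the Banach space $\B[\G]$ constructed in \cite[Sections 3 and 4]{MP19a}. The powers of a diagram $\Xc$ define a point $[\Xc]$ of this convex cone, and
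\[
 [\Xc\otimes\Xc']=[\Xc]+[\Xc'],\qquad\big\|[\Xc]-[\Xc']\big\|=\aikd(\Xc,\Xc').
\]

\subsection{A family of additive functionals}
A minimal two-fan $\Fc=(X\leftarrow Z\to Y)$ is the same as a pair of random variables $(X,Y)$, with $Z=XY$. For $0<\theta<1$ define
\begin{align*}
 \Phi_\theta(X,Y)&:=\sup_U\big[(1+\theta)I(U;X)+I(U;Y)-2I(U;XY)\big],\\
 \Psi_\theta(X,Y)&:=2\Phi_\theta(X,Y)-(1+\theta)H(X)-H(Y).
\end{align*}
The supremum is over all $U$ jointly distributed with $(X,Y)$. It lies between $0$ and $\theta H(X)$. Additivity and continuity of such quantities are known, see \cite{PP}. We include the proof because the value of the Lipschitz constant matters for us.

\begin{lemma}\label{l:psi}
The functional $\Psi_\theta$ is additive under tensor products. For any coupling of two pairs,
\[
 |\Psi_\theta(X',Y')-\Psi_\theta(X,Y)|\le(1+\theta)\rho(X,X')+\rho(Y,Y').
\]
\end{lemma}

\begin{proof}
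Let $Z_1=X_1Y_1$ and $Z_2=X_2Y_2$ be independent. Independent choices of the auxiliary variables show that $\Phi_\theta$ is superadditive. Conversely, for any $U$,
\begin{align*}
 I(U;Z_1Z_2)&=I(U;Z_1)+I(UZ_1;Z_2),\\
 I(U;X_1X_2)&=I(U;X_1)+I(UX_1;X_2)\le I(U;X_1)+I(UZ_1;X_2),
\end{align*}
and likewise for $Y_1Y_2$. Using $U$ for the first pair and $UZ_1$ for the second, we see that $\Phi_\theta$ is subadditive. Hence $\Phi_\theta$ and $\Psi_\theta$ are additive.

For the second claim we note that
\[
 \Phi_\theta(X',Y')\le\Phi_\theta(XX',YY')\le\Phi_\theta(X,Y)+(1+\theta)H(X'|X)+H(Y'|Y).
\]
For the left inequality, take a variable $U$ attached to $X'Y'$ and make it conditionally independent of $XY$ given $X'Y'$. The negative term in the definition of $\Phi_\theta$ is then unchanged, and the positive terms do not decrease. The right inequality follows from $I(U;XX')\le I(U;X)+H(X'|X)$, its analogue for $Y$, and $I(U;XX'YY')\ge I(U;XY)$.

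Since $2H(X'|X)-H(X')+H(X)=\rho(X,X')$, and similarly for $Y$, we obtain the required bound on $\Psi_\theta(X',Y')-\Psi_\theta(X,Y)$. The other sign follows by symmetry.
\end{proof}

\subsection{Induced diagrams}
Suppose that $\G$ is not a chain and fix incomparable objects $a,b$. Given a minimal two-fan $\Fc=(X,Y)$, we define a $\G$-diagram $\Ind\Fc$. The variable at an object $i$ includes $X$ unless $b\to i$, and it includes $Y$ unless $a\to i$. It is thus one of $Z$, $X$, $Y$ or a constant, and the maps are the projections.

The objects $a$ and $b$ carry $X$ and $Y$ respectively, and the initial object carries $Z$. The least common ancestor of two objects is a descendant of $a$ (or of $b$) exactly when both objects are. Therefore $\Ind\Fc$ is minimal. The operation $\Ind$ preserves homogeneity and commutes with tensor products.

Let $N_X,N_Y,N_Z$ be the numbers of objects that carry $X$, $Y$ and $Z$. Interchanging $a$ and $b$ if necessary, we assume that $1\le N_X\le N_Y$. Then
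\begin{equation}\label{e:ind}
 \ikd(\Ind\Fc,\Ind\Fc')=\inf\big[N_X\rho(X,X')+N_Y\rho(Y,Y')+N_Z\rho(Z,Z')\big],
\end{equation}
where the infimum is over the couplings of $\Fc$ and $\Fc'$.

\begin{corollary}\label{c:lower}
For any finite family of minimal two-fans $\Fc_v$, any real numbers $\mu_v$ and any $0<\theta<1$,
\[
 \Big\|\sum_v\mu_v[\Ind\Fc_v]\Big\|\ge\frac{N_X}{1+\theta}\,\Big|\sum_v\mu_v\Psi_\theta(\Fc_v)\Big|.
\]
\end{corollary}

\begin{proof}
By \eqref{e:ind} and Lemma~\ref{l:psi},
\[
 \ikd(\Ind\Fc,\Ind\Fc')\ge\frac{N_X}{1+\theta}\,|\Psi_\theta(\Fc)-\Psi_\theta(\Fc')|.
\]
By additivity the same bound holds for $\aikd$. For integer $\mu_v$, apply it to $\Fc=\bigotimes_{\mu_v>0}\Fc_v^{\mu_v}$ and $\Fc'=\bigotimes_{\mu_v<0}\Fc_v^{-\mu_v}$. The general case follows by scaling and continuity.
\end{proof}

\section{Polynomial two-fans}\label{s:fans}

Fix a flag $\Ac_1\supset\dots\supset\Ac_m$ on a set $E$. To every $S\subset E$ we will attach a two-fan on which the functionals $\Phi_\theta$ approximately compute $c^*(S,\cdot)$.

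\subsection{The construction}
Let $q$ be a prime and $\Delta\ge2$ an integer. Let $\Pc$ be the space of polynomials over $\F_q$ in variables $t_s$, $s\in E$, of degree less than $\Delta$ in each variable. Its dimension is $D:=\Delta^{|E|}$.

For $w\in\F_q^E$ and $R\subset E$, let $J_R(w)\subset\Pc$ be the subspace of polynomials divisible by $\prod_{s\in R}(t_s-w_s)$. It depends only on the restriction $w_R$ of $w$ to $R$, and
\begin{equation}\label{e:dim}
 \dim J_R(w)=(1-1/\Delta)^{|R|}D\ge(1-|E|/\Delta)\,D.
\end{equation}
In the space $V:=\Pc^m$ consider the subspace
\[
 J(w):=\bigoplus_{j=1}^m\ \sum_{R\in\Ac_j}J_R(w).
\]
The $j$-th summand is a Stanley--Reisner ideal, translated to the point $w$ and truncated in degree.

Let $w\in\F_q^E$ and the linear functional $x\in V^*$ be independent and uniformly distributed. The minimal two-fan $\Fc_S$ is defined by
\[
 X_S:=(x,w_S),\qquad Y:=\big(w,\,x|_{J(w)}\big),\qquad Z:=(x,w).
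\]
Informally, if the holder of $X_S$ learns the missing coordinates of $w_R$ for some $R\in\Ac_j$, then she shares almost all of the first $j$ components of $x$ with the holder of $Y$. We will show that there is no substantially cheaper way for them to obtain common information.

\begin{lemma}\label{l:sym}
The two-fans $\Fc_S$ have the following properties.
\begin{enumerate}
\item Each $\Fc_S$ is homogeneous.
\item If a permutation $\gamma$ of $E$ preserves every $\Ac_j$, then $\Fc_{\gamma S}\cong\Fc_S$.
\item If $\G$ is not a chain, then $\ikd(\Ind\Fc_S,\Ind\Fc_{S'})\le N_X\,|S\triangle S'|\ln q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in\F_q^E$ the substitution $\tau_y\colon\xi(t)\mapsto\xi(t-y)$ is a linear automorphism of $V$ that maps $J(w)$ onto $J(w+y)$. Hence the transformations
\[
 (x,w)\mapsto(x\circ\tau_y^{-1}+x',\,w+y),\qquad x'\in V^*,\ y\in\F_q^E,
\]
descend to $X_S$ and $Y$. They act transitively on $Z$, which proves (1).

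Let $\gamma$ act on $V$ by $t_s\mapsto t_{\gamma s}$ and on $\F_q^E$ by $(\gamma w)_{\gamma s}=w_s$. Then $\gamma J(w)=J(\gamma w)$, so the map $(x,w)\mapsto(x\circ\gamma^{-1},\gamma w)$ induces the isomorphism in (2).

For (3), use the same $(x,w)$ in both two-fans. The variables $Y$ and $Z$ then coincide, and $\rho(X_S,X_{S'})=|S\triangle S'|\ln q$. Now apply \eqref{e:ind}.
\end{proof}

\subsection{A vanishing estimate}
The following bound is of Schwartz--Zippel type. What matters is that the exponent of $q$ is exactly $c_j(S)$.

\begin{lemma}\label{l:vanish}
For every non-zero $\xi\in\Pc$, every $1\le j\le m$ and every $y\in\F_q^S$,
\[
 \mathbb P\Big(\xi\in\sum_{R\in\Ac_j}J_R(w)\ \Big|\ w_S=y\Big)\le(1+\Delta)^{|E|}\,q^{-c_j(S)}.
\]
\end{lemma}

\begin{proof}
Go through the elements $s\in E\setminus S$ in a fixed order, keeping a non-zero polynomial which initially is $\xi$. If the substitution $t_s=w_s$ turns the current polynomial into zero, call $s$ \emph{exceptional} and leave the polynomial unchanged. Otherwise perform the substitution.

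The current polynomial depends only on the coordinates of $w$ examined earlier, and fewer than $\Delta$ values of $t_s$ annihilate it. Given those coordinates, $s$ is therefore exceptional with probability at most $\Delta/q$. So a fixed set $T\subset E\setminus S$ is the set of exceptional elements with probability at most $(\Delta/q)^{|T|}$.

If $T$ is the exceptional set, then $\xi$ remains non-zero after the substitution $t_s=w_s$ for all $s\notin S\cup T$. This substitution annihilates $J_R(w)$ unless $R\subset S\cup T$. On the event in the lemma, some $R\in\Ac_j$ is thus contained in $S\cup T$, and so $|T|\ge c_j(S)$. The probability of this is at most
\[
 \sum_{|T|\ge c_j(S)}(\Delta/q)^{|T|}\le(1+\Delta)^{|E|}\,q^{-c_j(S)}.\qedhere
\]
\end{proof}

\subsection{Evaluation of the functionals}

\begin{proposition}\label{p:eval}
Let $S\subset E$, $0<\sigma<D$ and $\theta=\sigma/D$. Then
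\[
 \Big|\frac{\Phi_\theta(\Fc_S)}{\ln q}-c^*(S,\sigma)\Big|\le\frac{\sigma m|E|}{\Delta}+\frac{\ln\big((m+1)(1+\Delta)^{|E|}\big)}{\ln q}.
\]
\end{proposition}

\begin{proof}
We abbreviate $X=X_S$, $c_j=c_j(S)$ and $C=(1+\Delta)^{|E|}$.

\emph{The lower bound.} Let $1\le j\le m$ and choose $R\in\Ac_j$ with $|R\setminus S|=c_j$. Since the families are nested, the subspace $W(w):=J_R(w)^j\oplus0^{m-j}$ is contained in $J(w)$. Hence
\[
 U:=\big(w_R,\,x|_{W(w)}\big)
\]
is a function of $Y$, and $I(U;Y)=I(U;XY)=H(U)$. As $W(w)$ depends only on $w_R$, we have
\[
 H(U)=\big(|R|+j\dim J_R(w)\big)\ln q,\qquad H(U|X)=c_j\ln q.
\]
Using $|R|\ge c_j$ and \eqref{e:dim}, we get
\[
 \Phi_\theta(\Fc_S)\ge\theta H(U)-(1+\theta)H(U|X)\ge\Big(\sigma j-c_j-\frac{\sigma m|E|}\Delta\Big)\ln q.
\]
For $j=0$ the same bound holds because $\Phi_\theta\ge0$.

\emph{Reduction to a norm estimate.} This step is the usual duality between entropy inequalities and functional inequalities, cf.\ \cite{CC}. Let $p$ be the law of $(X,Y)$, let $U$ be any auxiliary variable, and let $\nu$ be the law of $(X,Y)$ conditioned on a value of $U$. Write $f$ and $g$ for the densities of the marginals $\nu_X,\nu_Y$ with respect to $p_X,p_Y$. Put $r:=2/(1+\theta)$ and $F:=f^{1/r}$. Expectations without a subscript are taken with respect to $p$, so that $\E F^r=\E g=1$. Writing $\KL$ for relative entropy, we obtain from the inequalities of Jensen and Cauchy--Schwarz
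\begin{align*}
 &(1+\theta)\KL(\nu_X\|p_X)+\KL(\nu_Y\|p_Y)-2\KL(\nu\|p)\\
 &\qquad=2\,\E_\nu\ln\frac{F\sqrt g\;p}{\nu}\le2\ln\E\big[F\sqrt g\,\big]\le\ln\E\big[\E(F|Y)^2\big].
\end{align*}
The average of the first line over the values of $U$ is the expression in the definition of $\Phi_\theta$. Since $\theta|E|\le\sigma m|E|/\Delta$, it suffices to prove that every function $F\ge0$ of $X$ with $\E F^r=1$ satisfies
\begin{equation}\label{e:norm}
 \E\big[\E(F|Y)^2\big]\le(m+1)\,C\,q^{\,c^*(S,\sigma)+\theta|E|}.
\end{equation}

\emph{The norm estimate.} For $y\in\F_q^S$ expand $F_y:=F(\cdot,y)$ in the characters of $V^*$:
\[
 F_y(x)=\sum_{\xi\in V}\widehat F_y(\xi)\,\chi_\xi(x),\qquad\chi_\xi(x):=e^{2\pi i\,x(\xi)/q}.
\]
Given $Y$, the functional $x$ is uniform on a coset of the annihilator of $J(w)$. Hence $\E(\chi_\xi|Y)$ equals $\chi_\xi$ if $\xi\in J(w)$ and vanishes otherwise. By Parseval's identity,
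\begin{equation}\label{e:parseval}
 \E\big[\E(F|Y)^2\,\big|\,w_S=y\big]=\sum_{\xi\in V}\mathbb P\big(\xi\in J(w)\,\big|\,w_S=y\big)\,|\widehat F_y(\xi)|^2.
\end{equation}

Let $V_0=\{0\}$, and for $j\ge1$ let $V_j$ consist of those $\xi\in\Pc^m$ whose last non-zero component is the $j$-th. Then $|V_j|\le q^{jD}$. For $\xi\in V_j$ the probability in \eqref{e:parseval} is at most $Cq^{-c_j}$. This is trivial for $j=0$, and otherwise it is Lemma~\ref{l:vanish} applied to the $j$-th component.

The exponent conjugate to $r\in(1,2)$ is $2/(1-\theta)$. The inequalities of H\"older and Hausdorff--Young give
\[
 \sum_{\xi\in V_j}|\widehat F_y(\xi)|^2\le|V_j|^\theta\Big(\sum_{\xi\in V}|\widehat F_y(\xi)|^{2/(1-\theta)}\Big)^{1-\theta}\le q^{\sigma j}\,\phi(y)^{1+\theta},
\]
where $\phi(y):=\E(F^r|w_S=y)$. Summing over $j$, we bound \eqref{e:parseval} by
\[
 (m+1)\,C\,q^{\,c^*(S,\sigma)}\,\phi(y)^{1+\theta}.
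\]
Finally, $\phi$ is non-negative with mean one on $\F_q^S$. So $\phi\le q^{|E|}$, and the mean of $\phi^{1+\theta}$ is at most $q^{\theta|E|}$. This proves \eqref{e:norm}.
\end{proof}

\section{Universality of the tropical cone}\label{s:universal}

\subsection{Transportation norms in the tropical cone}
We now apply the construction of the previous section to the flag of Proposition~\ref{p:flag}.

\begin{theorem}\label{t:main}
Let $\G$ be an indexing category that is not a chain, let $(M,d)$ be a finite metric space, and let $0<\epsilon<1$. There are $L>0$ and minimal homogeneous $\G$-diagrams $\Xc_v$, $v\in M$, such that
\begin{equation}\label{e:main1}
 (1-\epsilon)L\,d(u,v)\le\aikd(\Xc_u,\Xc_v)\le\ikd(\Xc_u,\Xc_v)\le L\,d(u,v)
\end{equation}
for all $u,v\in M$. Moreover, for every $\mu\in\mathbb R^M$ with zero sum,
\begin{equation}\label{e:main2}
 (1-\epsilon)L\,\|\mu\|_d\le\Big\|\sum_v\mu_v[\Xc_v]\Big\|\le L\,\|\mu\|_d.
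\end{equation}
\end{theorem}

\begin{proof}
The function $\lceil nd\rceil$ is a metric, and its ratio to $nd$ tends to one on each pair of distinct points as $n\to\infty$. We may therefore assume that $d$ is integer-valued.

Let $\beta$ be the diameter of $M$, and let $f_1,\dots,f_m$ be all the $1$-Lipschitz functions $M\to\{0,\dots,\beta\}$. After adding a constant, any $1$-Lipschitz function $f$ takes values in $[0,\beta]$. It is then the average over $t\in[0,1)$ of the functions $\lfloor f+t\rfloor$, each of which is on the list. Also, any function with values in $[-\frac12,\frac12]$ is $1$-Lipschitz. Thus for $\mu$ with zero sum
\begin{equation}\label{e:list}
 \|\mu\|_d=\max_j\sum_v\mu_vf_j(v),\qquad\|\mu\|_1\le2\|\mu\|_d.
\end{equation}

Take $E$, $\Gamma$, $S_v$ and the flag from Proposition~\ref{p:flag}, and put $\eta:=\epsilon/3$. Choose first $\Delta$ and then the prime $q$ so large that
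\[
 \frac{2\beta m^2|E|}{\Delta}\le\frac\eta2,\qquad\frac{\ln\big((m+1)(1+\Delta)^{|E|}\big)}{\ln q}\le\frac\eta2.
\]
Define
\[
 \Xc_v:=\Ind\Fc_{S_v},\qquad L:=2N_X\ln q.
\]
These diagrams are minimal and homogeneous.

Given $u,v$, choose $\gamma$ attaining the minimum in \eqref{e:orbits}. The sets $\gamma S_u$ and $S_v$ have equal cardinality, so $|\gamma S_u\triangle S_v|=2d(u,v)$. Parts (2) and (3) of Lemma~\ref{l:sym} give the upper bound in \eqref{e:main1}. The upper bound in \eqref{e:main2} follows by \eqref{e:extend}.

For the lower bounds put $\theta_j:=2\beta j/D$, and note that $\theta_j\le\eta$. Propositions~\ref{p:flag} and~\ref{p:eval} show that
\[
 \Big|\frac{\Phi_{\theta_j}(\Fc_{S_v})}{\ln q}-\big(\beta j^2-f_j(v)\big)\Big|\le\eta\qquad\text{for all }j\text{ and }v.
\]
Let $\mu$ have zero sum and let $j$ attain the maximum in \eqref{e:list}. The quantities $H(X_{S_v})$, $H(Y)$ and $\beta j^2$ do not depend on $v$, so they vanish when summed against $\mu$. Corollary~\ref{c:lower} yields
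\begin{align*}
 \Big\|\sum_v\mu_v[\Xc_v]\Big\|&\ge\frac{2N_X}{1+\eta}\Big|\sum_v\mu_v\Phi_{\theta_j}(\Fc_{S_v})\Big|
 \ge\frac{L}{1+\eta}\big(\|\mu\|_d-\eta\|\mu\|_1\big)\\
 &\ge\frac{1-2\eta}{1+\eta}\,L\,\|\mu\|_d\ge(1-\epsilon)L\,\|\mu\|_d.
\end{align*}
The lower bound in \eqref{e:main1} is the case $\mu=\delta_u-\delta_v$.
\end{proof}

In particular, if $\G$ is not a chain, a homogeneous linear inequality between pairwise distances that holds for $\ikd$, or for $\aikd$, on all tuples of $\G$-diagrams holds in every metric space.

\subsection{Normed spaces and isometric embeddings}

\begin{theorem}\label{t:banach}
Let $\G$ be an indexing category that is not a chain.
\begin{enumerate}
\item For every finite-dimensional real normed space $W$ and every $\epsilon>0$ there is a linear map $T\colon W\to\B[\G]$ with
\[
 \|y\|\le\|Ty\|\le(1+\epsilon)\|y\|\qquad\text{for all }y\in W,
\]
such that the image of every bounded set has a translate inside $\Prob[\G]$.
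\item Every finite metric space in which $d(u,v)<d(u,z)+d(z,v)$ for all distinct $u,v,z$ embeds isometrically into $\Prob[\G]$.
\end{enumerate}
\end{theorem}

\begin{proof}
A fine net in the dual unit sphere embeds $W$ linearly into some $\ell_\infty^n$ with distortion as close to one as we wish. We compose this embedding with those of Lemma~\ref{l:cube} and of \eqref{e:main2}, and rescale. The resulting map has the form $Ty=\sum_v\mu_v(y)[\Xc_v]$ with linear coefficients $\mu_v$. On a bounded set, adding a large multiple of $\sum_v[\Xc_v]$ makes all coefficients non-negative. This proves (1).

We deduce (2) by a fixed-point argument of the kind used in \cite{Shk,Kil}. Regard metrics on $M$ as functions on unordered pairs of distinct points. For small $\tau>0$, every point of the cube $Q:=\{d':\|d'-d\|_\infty\le\tau\}$ is a metric. Choose $\epsilon>0$ with $\epsilon(\|d\|_\infty+\tau)\le\tau$, and let $T$ be given by (1) for $W=\ell_\infty^M$. For $d'\in Q$ put
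\[
 g(d')(u,v):=\big\|T\big(d'(u,\cdot)\big)-T\big(d'(v,\cdot)\big)\big\|.
\]
The map $g$ is continuous. Since $\|d'(u,\cdot)-d'(v,\cdot)\|_\infty=d'(u,v)$, we have $\|g(d')-d'\|_\infty\le\tau$. So $d'\mapsto d+d'-g(d')$ maps $Q$ to itself. By Brouwer's theorem it has a fixed point $d'$, for which $g(d')=d$. The map $v\mapsto T(d'(v,\cdot))$ is then an isometric embedding of $(M,d)$, and a translate of its image lies in $\Prob[\G]$.
\end{proof}

\begin{corollary}
If $\G$ is a chain of length $k$, then $\B[\G]$ is isometric to $\ell_1^k$. For every other $\G$, the space $\B[\G]$ has no finite cotype, is not isomorphic to a subspace of any $L^p$ with $1\le p<\infty$, and contains a bi-Lipschitz copy of every metric space whose balls are finite.
\end{corollary}

\begin{proof}
For a chain, \cite[Section 6]{MP19a} identifies $\Prob[\G]$ with a cone with non-empty interior in $\ell_1^k$. Otherwise $\B[\G]$ contains all the spaces $\ell_\infty^n$ with distortion at most $2$. So it has no finite cotype, whereas $L^p$ has cotype $\max\{p,2\}$. By a theorem of Baudier and Lancien \cite{BL}, every metric space with finite balls admits a bi-Lipschitz embedding into every Banach space without finite cotype.
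\end{proof}

We do not know whether strictness can be dropped in Theorem~\ref{t:banach}(2). Nor do we know whether $\B[\G]$ can contain $c_0$, or even every separable Banach space.

\section{Simultaneous couplings}\label{s:joint}

In the proof of Theorem~\ref{t:main} each pair of diagrams was coupled through its own symmetry $\gamma$. We now show that no single joint distribution can replace these couplings. For single probability spaces, joint couplings of small entropy were constructed by Li \cite{Li}. Questions about embedding metric spaces into information distances were raised by Hutter \cite{Hut}.

\begin{lemma}\label{l:six}
Any jointly distributed variables $A,U_1,U_2,V_1,V_2,B$ satisfy
\begin{equation}\label{e:six}
\begin{split}
 &\rho(U_1,U_2)+\rho(V_1,V_2)+2\rho(A,B)+\sum_j\rho(A,V_j)+\sum_i\rho(U_i,B)\\
 &\qquad\le2\Big(\sum_i\rho(A,U_i)+\sum_{i,j}\rho(U_i,V_j)+\sum_j\rho(V_j,B)\Big).
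\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Put $U=U_1U_2$ and $V=V_1V_2$. Submodularity and monotonicity of entropy give
\begin{align*}
 H(U)+H(AB)&\le H(AU)+H(BU),\\
 H(AU)+H(AV)&\le\sum_jH(AUV_j)\le\sum_jH(AV_j)+\sum_{i,j}H(U_i|AV_j).
\end{align*}
Add these two inequalities and the two obtained from them by exchanging $A$ with $B$ and $U$ with $V$. Then multiply by two and subtract $2H(A)+2H(B)+\sum_iH(U_i)+\sum_jH(V_j)$ from both sides. The result is
\begin{align*}
 \rho(U_1,U_2)+\rho(V_1,V_2)+2\rho(A,B)&\le\sum_j\rho(A,V_j)+\sum_i\rho(U_i,B)\\
 &\quad+2\sum_{i,j}\big(H(U_i|AV_j)+H(V_j|U_iB)\big).
\end{align*}
By submodularity again, $2H(Q|PR)\le\rho(P,Q)+\rho(Q,R)-\rho(P,R)$ for any three variables. Applying this to the eight conditional entropies gives \eqref{e:six}.
\end{proof}

Consider the graph on these six labels with the eight edges $AU_i$, $U_iV_j$ and $V_jB$. For its path metric the left side of \eqref{e:six} is $18$ and the right side is $16$. Hence every embedding of this graph into a metric space satisfying \eqref{e:six} has distortion at least $9/8$.

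A theorem of Mendel and Naor \cite[Theorem 1.6]{MN} amplifies such a gap. Suppose that some finite metric space cannot be embedded into members of a class of metric spaces with distortion arbitrarily close to one. Then there are $c',\alpha>0$ such that, for all large $m$, some metric space with at most $m$ points requires distortion at least $c'(\ln m)^\alpha$ in every member of the class.

\begin{theorem}\label{t:joint}
There are absolute constants $c,\alpha>0$ with the following property. If $\G$ is not a chain and $m$ is sufficiently large, there is a family of at most $m$ diagrams $\Xc_v=\{X_{v,i}\}_{i\in\G}$, at positive asymptotic distances from each other, such that for every $n\ge1$ and every joint coupling of the powers $\Xc_v^n$ there are $u\ne v$ with
\[
 \frac1n\sum_{i\in\G}\rho\big(X_{u,i}^n,X_{v,i}^n\big)\ge c\,(\ln m)^\alpha\,\ikd(\Xc_u,\Xc_v).
\]
\end{theorem}

\begin{proof}
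Apply the theorem of Mendel and Naor to the class of finite metric spaces that satisfy \eqref{e:six} for all sextuples of points. Let $(M,d)$ be the resulting space with at most $m$ points, and take $L$ and $\Xc_v$ from Theorem~\ref{t:main} with $\epsilon=1/2$.

Given a joint coupling of the $n$-th powers, let $d'(u,v)$ be the left side of the claimed inequality. Then
\[
 d'(u,v)\ge\frac1n\ikd(\Xc_u^n,\Xc_v^n)\ge\aikd(\Xc_u,\Xc_v)\ge\frac L2\,d(u,v).
\]
So $d'$ is a metric on $M$, and it satisfies \eqref{e:six} by Lemma~\ref{l:six}. The identity map $(M,d)\to(M,d')$ therefore has distortion at least $c'(\ln m)^\alpha$. Consequently some pair $u\ne v$ satisfies
\[
 d'(u,v)\ge c'(\ln m)^\alpha\,\frac L2\,d(u,v)\ge\frac{c'}2(\ln m)^\alpha\,\ikd(\Xc_u,\Xc_v).\qedhere
\]
\end{proof}

\end{document}
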